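# Optimal Reward Schemes for Present-biased Agents on Progress-based Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much progress can a fixed reward buy from a present-biased agent? For progress-based tasks, existing answers concern single goals and schedules of goals. We optimize over all history-dependent reward schemes that pay at most $R$ on every trajectory. The agent is naive, has effort cost $v^\alpha$, and has a known, continuously differentiable discount function with a positive, non-increasing discount rate. Goal schedules yield at most $T^{1-1/\alpha}R^{1/\alpha}$ in a period $T$, but general schemes can yield unboundedly more. When progress is observable, we find the optimum in closed form for every $T$. It grows linearly in $T$ unless discounting is exponential. When the agent can work ahead and conceal progress, one integral $\Lambda$ of the discount rate governs a phase transition. For $\Lambda<1$, the optimum exceeds that of goal schedules by the asymptotic factor $(1-\Lambda)^{-1/\alpha}$. For $\Lambda>1$, which includes all hyperbolic discounting, it grows linearly, and we determine the exact rate.

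## 1 Introduction

A writer is promised a bonus for two days of hard work. She may start whenever she likes, provided that she keeps a modest pace until then. Each morning she finds it best to start a little later, and she keeps the pace so as not to lose the offer. After a year she has spent far more effort than the bonus is worth, although the rules never changed and she always knew them. The cause is *present bias*: hard work looks cheaper when it is not immediate.

Kleinberg and Oren [12] made such behavior a subject of algorithmic study. Akagi, Marumo, and Kurashima [3] obtained a solvable version for *progress-based tasks*, in which the agent accumulates a real quantity at a convex cost. Akagi, Kim, and Kurashima [1] moved this model to continuous time and optimized goals and reward schedules. For exponential discounting, and for hyperbolic discounting with quadratic cost, they found that unattainable goals do not help. They also found that ever finer schedules approach the progress

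$$X_0(T):=T^{1-1/\alpha}R^{1/\alpha},$$

which is the most that the reward $R$ can buy from an agent who does not discount at all.

These results suggest that an intervention can at best cancel present bias. However, they concern one family of interventions, and the writer's bonus is outside it. This paper asks what the best intervention of any form achieves, and which features of the discount function determine the answer. Under the assumptions of Section 3, we prove three results.

First, $X_0(T)$ is the exact limit of goal schedules for every discount function, even when each stage has many goals and some are never reached (Theorem 1).

Second, when progress is observable, we compute the optimum over all schemes for every $T$ (Theorem 2). Time inconsistency acts as an interest rate that the agent pays, in effort, on the unspent budget.

Third, we let the agent work ahead and report the progress later (Theorem 3). This is often possible in progress-based tasks, since finished pages can be kept in a drawer. Concealment protects a mildly biased agent: a fixed budget then buys only bounded total effort. Beyond a sharp threshold the protection fails, and a fixed budget sustains a constant pace for arbitrarily long periods. We find the leading constant on both sides of the threshold.

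For hyperbolic discounting $1/(1+ks)$ and quadratic cost, the results are as follows.

| Intervention | Optimal progress |
|---|---|
| One goal [1] | bounded as $T\to\infty$ |
| Goal schedules ([1], Theorem 1) | $\sqrt{RT}$ |
| Any scheme, concealable progress | $\sqrt{\tfrac{13\sqrt{13}-46}{12}\,kR}\;T+O(1)$ |
| Any scheme, observable progress | $\tfrac12\sqrt{kR}\;T+O(1)$ |

The appendix contains the proofs.

## 2 Related Work

The naive agent, who repeatedly makes a plan and expects to follow it, goes back to Strotz [16]. In the graph model of [12], placing rewards optimally is computationally hard [4, 17]. For progress-based tasks, goal setting and reward scheduling have been studied under quasi-hyperbolic discounting [2, 3] and under exponential and hyperbolic discounting [1]. We keep the task and the preferences of [1] and remove the restriction on the form of the rewards.

Offering a naive agent an option that she plans to take but never takes is a known device in contract theory [7, 9, 10]. The closest work is that of Englmaier, Fahn, and Schwarz [8], where a present-biased employee keeps postponing a "virtual" contract. Our constructions use this idea. Our contribution is to determine its exact value under a budget for general present-biased discount functions, and to show when it survives the agent's ability to bank progress. Hidden storage has been studied in insurance problems [6], also with time-inconsistent agents [5]. Continuous-time contracts for sophisticated agents are treated in [11].

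Two proof ideas also have precedents. Tracking the value promised to the agent is standard in dynamic contracting [15]. The comparison with a patient agent in Theorem 1 is in the spirit of Quah and Strulovici [14].

## 3 Formulation of the Reward Design Problem

**Progress-based Task.** Fix a period $T>0$ and a budget $R>0$. A *path* is a non-decreasing, absolutely continuous function $x$ on $[0,T]$ with $x(0)=0$. Progress at speed $v$ costs $v^\alpha$ per unit time, where $\alpha>1$. We write $p=1/(\alpha-1)$, so that $\alpha p=1+p$.

**Discount Function.** The agent weights an event at delay $s$ by $\gamma(s)$. Throughout, $\gamma:[0,\infty)\to(0,1]$ is continuously differentiable, $\gamma(0)=1$, and the *discount rate*

$$\rho(s):=-\gamma'(s)/\gamma(s)$$

is positive and non-increasing. This is the usual condition of decreasing impatience [13]. It covers exponential, hyperbolic, and generalized hyperbolic discounting. Put $\rho_0=\rho(0)$, $\rho_\infty=\lim_{s\to\infty}\rho(s)$, and

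$$G(\tau):=\int_0^\tau\gamma(s)^{-p}\,ds .$$

The intervener knows $\gamma$ and $\alpha$.

**Reward Scheme.** A *scheme* assigns to each path $x$ a non-negative measure $P_x$ of payments on $(0,T]$, of total mass at most $R$. Payments depend only on the past: if $x=y$ on $[0,t]$, then $P_x=P_y$ on $(0,t]$. The scheme is announced at time $0$ and never changed.

The budget applies to every path, including those that the agent only contemplates. An intervener who holds $R$ can therefore honor every promise. Mutually exclusive offers may draw on the same money.

**Agent Behavior Model.** A *plan* at time $t$ is a path $y$ that extends the realized path on $[0,t]$. Its *value*, the negative of the perceived cost in [1], is

$$\int_{(t,T]}\gamma(s-t)\,dP_y(s)-\int_t^T\gamma(s-t)\,y'(s)^\alpha\,ds .$$

Let $h=T/N$ and $t_n=nh$. At each $t_n<T$, the agent chooses a plan of maximum value and follows it until $t_{n+1}$. We call the outcome a *run*, and we let $N\to\infty$.

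In [1], continuous replanning is expressed by a differential equation for the initial slope of the plan. Under an arbitrary scheme this slope need not exist, so we work with replanning directly. In our constructions for Theorems 2 and 3, all optimal plans share an initial segment, and the differential equation gives the same trajectory.

**Concealable Progress.** In the model above, progress is *observable*. When it is *concealable*, the agent chooses both a true path $y$ and a reported path $z\le y$. A plan extends both realized paths. Costs are computed from $y$, and the payments are $P_z$.

A related restriction for observable progress is that the scheme be *monotone*: $x\le y$ implies $P_x((0,t])\le P_y((0,t])$ for all $t$. Under such a scheme, being ahead never hurts.

**Objective.** A scheme *guarantees* $\xi$ if, for all large $N$, an optimal plan exists at every history reached and every run has true progress $x(T)\ge\xi$. Let $X_{\rm obs}(T)$ and $X_{\rm con}(T)$ be the suprema of the guaranteed progress with observable and concealable progress. Let $X_{\rm mon}(T)$ be the supremum over monotone schemes.

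Our upper bounds hold for every run, with an error that vanishes as $N\to\infty$ uniformly over schemes. They therefore remain valid if ties are broken in the intervener's favor or the scheme depends on $N$.

## 4 Properties of the Model

### 4.1 Limit of Goal Schedules

A *goal schedule* divides $[0,T]$ into finitely many stages and observes progress. A stage $[a,b]$ has finitely many goals $(t,\theta,r)$ with $a<t\le b$. Such a goal pays $r\ge0$ at time $t$ if $x(t)-x(a)\ge\theta$. All rewards together sum to at most $R$. The reward schedules of [1] have one goal per stage. Let $X_{\rm goal}(T)$ be the supremum of the progress guaranteed by goal schedules.

**Theorem 1.** *Every run of every goal schedule satisfies $x(T)\le X_0(T)$. Moreover, $X_{\rm goal}(T)=X_0(T)$.*

Thus the limit found in [1] is the same for all our discount functions and all $\alpha$. No arrangement of intermediate or unattainable goals improves it.

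### 4.2 Accounting for Effort

Consider a run of any scheme, with observable or concealable progress. For the plan chosen at $t_n$, let $f_n(s)$ be its cost rate at delay $s$, let $\pi_n$ be its measure of future payments indexed by delay, and let $V_n$ be its value. Set $V_N=0$. Let $B_n$ be $R$ minus the payments made in $(0,t_n]$. Define

$$C_n=\int_0^h f_n\,ds,\qquad Z_n=B_n-V_n,\qquad g_n=\int\rho\gamma f_n\,ds-\int\rho\gamma\,d\pi_n .$$

Here $C_n$ is the effort actually spent in step $n$, and $Z_n$ is the part of the budget that is neither paid nor promised.

**Proposition 1.** *We have $V_n\ge0$, $0\le Z_n\le R$, and*

$$C_n\le Z_n-Z_{n+1}+h\,g_n+e_n, \tag{1}$$

*where $e_n\ge0$ and $\sum_n e_n\le\varepsilon_N$. The numbers $\varepsilon_N$ depend only on $N,\gamma,T,R$ and tend to $0$.*

The term $g_n$ is the rate at which the plan loses value as its costs and payments draw nearer. It can be positive, because early costs grow faster than late payments. The next two sections determine how large it can be made.

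## 5 Optimal Reward Design with Observable Progress

Define

$$\kappa(\tau)=\max_{0\le d\le\tau}\gamma(d)\bigl(\rho_0-\rho(d)\bigr),\qquad E(\tau)=\exp\int_0^\tau\kappa(\sigma)\,d\sigma,\qquad J(\tau)=\int_0^\tau\Bigl(\frac{E(\tau)}{E(\sigma)}\Bigr)^{p}d\sigma .$$

Let $\tau^*$ be the smallest solution of $\kappa(\tau)J(\tau)=1$, or $\infty$ if there is none.

**Theorem 2.** *For every $T$, with $S=\min(T,\tau^*)$,*

$$X_{\rm obs}(T)=R^{1/\alpha}\Bigl(J(S)^{1-1/\alpha}+\int_S^T\kappa(\sigma)^{1/\alpha}\,d\sigma\Bigr). \tag{2}$$

**Corollary 1.** *If $\gamma$ is exponential on $[0,T]$, then $X_{\rm obs}(T)=X_0(T)$. Otherwise $X_{\rm obs}(T)>X_0(T)$. As $T\to\infty$, $X_{\rm obs}(T)/T\to(\kappa(\infty)R)^{1/\alpha}$.*

The proof reduces the design problem to a savings problem. With time $\sigma$ remaining, the unspent budget yields effort at the interest rate $\kappa(\sigma)$. The intervener lives on the interest until time $S$ remains, and then spends the capital as a wage.

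The interest is collected through a standing offer. The agent may claim the remaining budget, paid after a delay, by making a short and very fast sprint. This construction relies on observation. An agent who can conceal progress would prepare the sprint gradually and report it all at once.

## 6 Optimal Reward Design with Concealable Progress

For $\lambda\in[\rho_\infty,\rho_0]$, define

$$A(\lambda)=\int_0^\infty(\rho(s)-\lambda)_+\,\gamma(s)^{-p}\,ds,\qquad K(\lambda)=\sup_{d\ge0}\gamma(d)\,(\lambda-\rho(d))_+ .$$

The answer depends on two constants:

$$\Lambda=\int_0^\infty\frac{\rho(s)-\rho_\infty}{\gamma(s)^{1/(\alpha-1)}}\,ds\in[0,\infty],\qquad \kappa_{\rm con}=\inf_{\lambda:\,A(\lambda)<1}\frac{K(\lambda)}{1-A(\lambda)} .$$

Note that $\Lambda=A(\rho_\infty)$ and $A(\rho_0)=K(\rho_\infty)=0$.

**Theorem 3.** *For every $T$ and every $\lambda$ with $A(\lambda)<1$,*

$$X_{\rm con}(T)\le X_0(T)\Bigl(\frac{1+TK(\lambda)}{1-A(\lambda)}\Bigr)^{1/\alpha}. \tag{3}$$

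*As $T\to\infty$, the following hold.*

*(a) If $\Lambda<1$, then $X_{\rm con}(T)/X_0(T)\to(1-\Lambda)^{-1/\alpha}$.*

*(b) If $\Lambda>1$, then $\kappa_{\rm con}>0$ and $X_{\rm con}(T)=(\kappa_{\rm con}R)^{1/\alpha}\,T+o(T)$. The error is $O(1)$ if $\gamma(\infty)=0$.*

*(c) If $\Lambda=1$, then $X_{\rm con}(T)/X_0(T)\to\infty$. In this case $X_{\rm con}(T)=o(T)$ if $\rho(s)>\rho_\infty$ for all $s$, and $X_{\rm con}(T)=\Theta(T)$ otherwise.*

*The bound (3) and statement (b) also hold for $X_{\rm mon}$.*

**Corollary 2.** *If $\rho_\infty=0$, then $\Lambda=(\alpha-1)(\gamma(\infty)^{-p}-1)$. In this case $X_{\rm con}(T)=\Theta(T)$ if and only if $\gamma(\infty)<(1-1/\alpha)^{\alpha-1}$.*

**Corollary 3.** *If $\gamma(s)=1/(1+ks)$, then $\Lambda=\infty$ and $X_{\rm obs}(T)=(kR/4)^{1/\alpha}T+O(1)$ for every $\alpha$. For $\alpha=2$,*

$$\kappa_{\rm con}=\frac{13\sqrt{13}-46}{12}\,k\approx0.0727\,k .$$

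The idea behind Theorem 3 is that an agent who can bank progress never plans to work much faster later than now. If her present speed is $v$, her planned speed at delay $s$ is at most $v\gamma(s)^{-p}$. This bounds $g_n$ in terms of her present effort and gives (3). The matching schemes offer a prize for a *push* whose speed is exactly $v\gamma(s)^{-p}$.

**An Example.** Take $\gamma(s)=1/(1+s)$, $\alpha=2$, $R=20$, and $T>4$. The writer must keep $x(t)\ge t$ until she starts a push. A push started at time $u$ requires $x(u+r)\ge u+r+r^2/2$ for $0\le r\le2$. Her first push earns the whole budget at time $u+4$. At $u=T-4$ the push is waived.

Starting now has perceived cost $4$ and perceived reward $4$. A short delay $\delta$ costs about $\delta$ in extra work and $0.8\delta$ in discounting of the prize, but it saves about $2\delta$ on the push. Lemma 1 in the appendix confirms that she always delays. She reaches progress $T-4$, whereas no goal schedule exceeds $\sqrt{20T}$.

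**Effect of $k$.** With a single goal, the optimal progress in [1] decreases with $k$. Corollary 3 shows the reverse for optimal schemes: with quadratic cost, the long-run pace is proportional to $\sqrt k$.

**Effect of Concealment.** If $0<\Lambda<1$, concealment changes the order of growth. For example, let $\gamma(s)=(3+e^{-s})/4$ and $\alpha=2$. Then $X_{\rm obs}$ is linear, while $X_{\rm con}(T)\sim\sqrt{3RT/2}$.

**Relation to Task Abandonment.** The constant $(1-1/\alpha)^{\alpha-1}$ also appears in the abandonment threshold of [3]. For hyperbolic discounting with $\alpha=2$, the equation $A(\rho(\tau))=1$ gives $\tau=(1+\sqrt3)/k$, the abandonment threshold of [1]. Thus the same quantities govern the abandonment of a single goal and the power of arbitrary schemes.

**Effect of Exploitative Reward.** In [1, 3], a reward is exploitative if it is offered but never collected. In our constructions, the agent collects the largest total that the scheme pays on any path. Yet her total effort can be an arbitrarily large multiple of it. Requiring that rewards be paid is therefore not enough to protect a naive agent.

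## 7 Conclusion

We determined how much progress a fixed budget can buy from a naive present-biased agent: exactly when progress is observable, and to leading order, for $\Lambda\ne1$, when it is concealable. Goal schedules can only cancel present bias, while general schemes turn it into additional effort. Open questions include the exact finite-period optimum under concealment, the constant for monotone schemes when $\Lambda<1$, and the cases of partial naivety and unknown discount functions.

## Appendix A. Standard Variational Facts

Let $\phi$ be a positive continuous weight on a compact interval.

**(F1)** The least value of $\int\phi\,(y')^\alpha$ over paths that gain at least $\Delta$ on the interval is $\Delta^\alpha/(\int\phi^{-p})^{\alpha-1}$. It is attained only by a speed proportional to $\phi^{-p}$. This is Hölder's inequality.

**(F2)** A sequence of paths with bounded cost has a subsequence that converges uniformly to a path. The cost $\int\phi\,(y')^\alpha$ is lower semicontinuous along it. This follows from weak compactness in $L^\alpha$ and the Arzelà–Ascoli theorem.

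We write $|\pi|$ for the total mass of a measure $\pi$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

*Upper bound.* Costs and payments in a stage depend only on the speed in that stage, so an optimal plan is optimal stage by stage. Fix a stage $[a,b]$ with total reward $R'$, and measure progress from its start. For a path $y$ on the stage, let $\mu_y$ be its payment measure minus $y'(s)^\alpha ds$.

Total payments are upper semicontinuous under uniform convergence. By (F2), the maximizers of the undiscounted payoff $\mu_y((a,b])$ form a non-empty compact set. Let $z$ be a maximizer with the largest $\int_a^b z$. Its payoff is non-negative, so its cost is at most $R'$. By (F1),

$$z(b)\le(b-a)^{1-1/\alpha}R'^{1/\alpha}. \tag{4}$$

Let $y$ be an optimal plan made at a time $t<b$, with $y\le z$ at time $\max(t,a)$. We claim that $y\le z$ for the rest of the stage. Otherwise, take a maximal interval $(a_1,b_1)$ on which $y>z$. Then $y(a_1)=z(a_1)$, and either $y(b_1)=z(b_1)$ or $b_1=b$. Put $\nu=\mu_y-\mu_z$.

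For $s\in[a_1,b_1)$, the agent could replace $y(r)$ by $\max(y(s),z(r))$ for $r\in[s,b_1]$. On $(s,b_1]$, the replacement is never faster than $z$ and meets every goal that $z$ meets. Optimality of $y$ gives

$$W(s):=\int_{(s,b_1]}\gamma(r-t)\,d\nu(r)\ge0 .$$

By Fubini's theorem,

$$\nu((a_1,b_1])=\frac{W(a_1)}{\gamma(a_1-t)}+\int_{a_1}^{b_1}W(s)\,\frac{d}{ds}\Bigl(\frac1{\gamma(s-t)}\Bigr)ds\ge0 .$$

Replacing $z$ by $y$ on $[a_1,b_1]$ thus gives an undiscounted maximizer with a larger integral, a contradiction.

By induction over the replanning times, the run stays at or below $z$. Summing (4) over the stages and applying Hölder's inequality gives $x(T)\le X_0(T)$.

*Lower bound.* Use $m$ stages of length $L=T/m$. Each has one goal $\theta$ at its end, with reward $R/m$. Let $\beta=\gamma(2L)$ and $c=\beta^p$, and take $m$ so large that $c\ge1-1/\alpha$. Choose $\theta$ with $\theta^\alpha/L^{\alpha-1}<\beta R/m$. For $h\le L$, any plan that is partly executed in a stage weights the rest of that stage by factors in $[\beta,1]$.

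Let $\Delta$ and $\sigma$ be the work and time remaining in the stage. Suppose that $\Delta^\alpha/\sigma^{\alpha-1}<\beta R/m$. Then completing the goal has positive value. By (F1), the optimal plan completes it, and its smallest speed is at least $c$ times its largest. When time $q\sigma$ remains, the remaining work is therefore at most

$$\frac{q}{q+c(1-q)}\,\Delta\le q^c\Delta ,$$

where we used $(1-c)q+c\ge q^{1-c}$. Since $\alpha c\ge\alpha-1$, the supposed inequality persists at the next replanning time in the stage. Hence every goal is met, and the schedule guarantees $m\theta$. This can be arbitrarily close to $\beta^{1/\alpha}X_0(T)$. Let $m\to\infty$. ∎

### B.2 Proof of Proposition 1

Resting is always feasible, so $0\le V_n\le|\pi_n|\le B_n$. It follows that $0\le Z_n\le R$ and $\int\gamma f_n\le R$.

Put $\tilde\gamma(s)=\gamma((s-h)_+)$. The plan made at $t_n$ is still available at $t_{n+1}$, and $\pi_n((0,h])=B_n-B_{n+1}$. Therefore

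$$V_{n+1}+(B_n-B_{n+1})-C_n\ge\int\tilde\gamma\,d\pi_n-\int\tilde\gamma f_n\,ds .$$

Subtracting $V_n$ from both sides and rearranging gives

$$C_n\le Z_n-Z_{n+1}+\int(\tilde\gamma-\gamma)f_n\,ds-\int(\tilde\gamma-\gamma)\,d\pi_n .$$

Now $\tilde\gamma(s)/\gamma(s)=\exp\int_{(s-h)_+}^s\rho$. Hence $\tilde\gamma-\gamma\ge0$ everywhere, and $\tilde\gamma-\gamma\ge h\rho\gamma$ for $s\ge h$. By uniform continuity of $\rho$, we also have $\tilde\gamma-\gamma\le h(\rho+\chi_N)\gamma$ on $[0,T]$, where $0\le\chi_N\to0$.

Thus (1) holds with $e_n=h\chi_NR+h\rho_0(B_n-B_{n+1})$. These errors sum to at most $\varepsilon_N:=R(T\chi_N+h\rho_0)$. ∎

### B.3 Proof of Theorem 2

Write $\sigma=T-t$ for the remaining time. Define a cost rate $w^*$ and a remaining budget $b$ by

$$w^*(\sigma)=\frac{R}{J(S)}\Bigl(\frac{E(S)}{E(\sigma)}\Bigr)^{1+p},\qquad b(\sigma)=w^*(\sigma)J(\sigma)\qquad(0\le\sigma\le S),$$

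and by $w^*(\sigma)=R\kappa(\sigma)$, $b(\sigma)=R$ for $S<\sigma\le T$. The function $w^*$ is positive and continuous, and $\int_0^T(w^*)^{1/\alpha}$ is the right-hand side of (2). Direct integration gives

$$E(\sigma)b(\sigma)=\int_0^\sigma Ew^*,\qquad b'=w^*-\kappa b\ge0,\qquad b(0)=0,\quad b(T)=R. \tag{5}$$

The inequality holds because $\kappa J\le1$ on $[0,S]$.

*Upper bound.* Let $\sigma_n=T-t_n$. We first show that $g_n\le\kappa(\sigma_n)Z_n$. If $\pi_n=0$, then $f_n=0$ and this is clear. Otherwise put $\vartheta=\int\gamma f_n\big/\int\gamma\,d\pi_n\in[0,1]$. Then

$$g_n\le\vartheta\int(\rho_0-\rho)\gamma\,d\pi_n\le\kappa(\sigma_n)\,\vartheta|\pi_n| .$$

Since $V_n=(1-\vartheta)\int\gamma\,d\pi_n\le(1-\vartheta)|\pi_n|$, we have $\vartheta|\pi_n|\le B_n-V_n=Z_n$, as required.

Multiply (1) by $E(\sigma_n)$. Because $\kappa$ is non-decreasing, $E(\sigma_n)(1+h\kappa(\sigma_n))\le E(\sigma_n+h)$. Hence

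$$E(\sigma_n)C_n\le E(\sigma_n+h)Z_n-E(\sigma_{n+1}+h)Z_{n+1}+E(T)e_n .$$

Let $w(\sigma)=x'(T-\sigma)^\alpha$ be the realized cost rate. Summing from any index to $N-1$ gives, for all $\sigma\le T$,

$$\int_0^\sigma Ew\le RE(\sigma+2h)+E(T)\varepsilon_N .$$

By (5), $H(\sigma):=\int_0^\sigma E(w-w^*)\le o(1)$ as $N\to\infty$, uniformly over $\sigma\in[S,T]$, schemes, and runs.

The continuous function $q=(w^*)^{1/\alpha-1}/(\alpha E)$ is constant on $[0,S]$ and non-increasing on $[S,T]$. Concavity and integration by parts give

$$x(T)-\int_0^T(w^*)^{1/\alpha}\le\int_0^Tq\,dH=q(T)H(T)-\int_S^TH\,dq\le o(1).$$

*Lower bound: the scheme.* Fix $\varepsilon\in(0,1)$, and let $\bar x$ be the path with $\bar x'(t)^\alpha=(1-\varepsilon)w^*(T-t)$. The scheme pays a wage at rate $b'(T-t)$ for as long as the path has coincided with $\bar x$. The net flow along $\bar x$ is

$$\varphi(t)=(\varepsilon w^*-\kappa b)(T-t).$$

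Let $\delta=T/M$, $u_j=j\delta$, and $b_j=b(T-u_j)$. For $1\le j<M$, choose $d_j\in(0,T-u_j]$ attaining $\kappa(T-u_j)$. If this maximum is $0$, every delay attains it.

*Exit $j$* consists of following $\bar x$ until $u_j$ and then sprinting for a time $\eta$, at the constant speed whose total undiscounted cost is $\gamma(d_j)b_j$. It pays $b_j$ at time $u_j+d_j$. We take $\eta\le\min_jd_j$, and so small that every sprint is faster than $\max\bar x'$. The exits are then mutually exclusive, and exit $j$ stops the wage at $u_j$. No path earns more than $R$. Let exit $M$ mean following $\bar x$ to the end, with $b_M=d_M=0$.

*Lower bound: the agent's choice.* Suppose that the agent has followed $\bar x$ up to time $t$. Any plan is weakly improved by resting once it leaves $\bar x$, or once it completes a sprint if it takes an exit. The value of the former depends continuously on the leaving time, and there are finitely many exits. So an optimal plan exists.

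For $s=u_j-t\ge0$, exit $j$ has value at least

$$\int_0^s\gamma(r)\varphi(t+r)\,dr+b_j\bigl[\gamma(s+d_j)-\gamma(s)\gamma(d_j)\bigr].$$

The bracket vanishes at $s=0$ and has derivative $\kappa(T-u_j)$ there. By uniform continuity of $\varphi$ and $\gamma'$, the expression equals $s(\varepsilon w^*(T-u_j)+o(1))$ as $s\to0$, uniformly in $j$ and $M$.

Let $a=\varepsilon\min w^*$. Fix $M$ so large that the expression is at least $as/2$ for $s\le2\delta$, and that $\varphi>0$ on $[T-\delta,T]$.

If $t\le T-\delta$, some exit has $\delta\le s\le2\delta$, so the optimal value is at least $a\delta/2$. A plan that leaves $\bar x$ before $t+\eta$ has value at most $\eta\max b'+R(1-\gamma(2\eta))$. We choose $\eta$ so that this is less than $a\delta/2$. If $t>T-\delta$, no sprint remains and $\varphi>0$, so the agent follows $\bar x$ to the end.

For $h\le\eta$, every run therefore equals $\bar x$, and the agent receives $R$ in wages. The progress is $(1-\varepsilon)^{1/\alpha}$ times the right-hand side of (2). Let $\varepsilon\to0$. ∎

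### B.4 Proof of Corollary 1

If $\gamma$ is exponential on $[0,T]$, then $\kappa=0$ there, so $S=T$ and $J(T)=T$.

Otherwise $\kappa(S)>0$, so $J(S)>S$. Also $\kappa\ge1/J(S)$ on $(S,T]$. Hence

$$R^{-1/\alpha}X_{\rm obs}(T)\ge J(S)^{-1/\alpha}\bigl(J(S)+T-S\bigr)\ge\bigl(J(S)+T-S\bigr)^{1-1/\alpha}>T^{1-1/\alpha}.$$

If $\kappa(\infty)>0$, then $\tau^*<\infty$ and the limit follows from (2). If $\kappa(\infty)=0$, then $X_{\rm obs}=X_0=o(T)$. ∎

### B.5 A Scheme That Withstands Concealment

**Lemma 1.** *Let $v>0$, $w=v^\alpha$, $\omega\ge0$, and $0<\tau\le D<T$. Let $\pi$ be a finitely supported measure on $[\tau,D]$ such that*

$$\int\gamma\,d\pi=wG(\tau),\qquad \omega+w\int_0^\tau\rho\gamma^{-p}\,ds-\int\rho\gamma\,d\pi>w,\qquad \omega T+|\pi|\le R. \tag{6}$$

*Then some scheme guarantees $v(T-D)$ with concealable progress. If $\omega=0$, a monotone scheme guarantees the same progress.*

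The example in Section 6 has $v=1$, $\omega=0$, $\tau=2$, $D=4$, and an atom of mass $20$ at $4$.

*Proof.* Let $T_1=T-D$, and call $s\mapsto vs$ *the line*. For $0\le u<T_1$, let $\ell_u$ follow the line until $u$, equal $vu+vG(r)$ at time $u+r$ for $0\le r\le\tau$, and stay constant afterwards. The middle part is the push. Let $\ell_{T_1}$ follow the line until $T_1$ and then stay constant.

The scheme pays a wage at rate $\omega$, up to time $T_1$, for as long as the report has coincided with the line. If the report coincides with $\ell_u$ on $[0,u+\tau]$ for some $u<T_1$, the scheme also pays $\pi$ shifted by $u$. If the report stays on the line through $T_1$, it pays $\pi$ shifted by $T_1$. Since $G(r)>r$ for $r>0$, these cases are mutually exclusive. The scheme respects the budget, and its payments depend only on the past.

Suppose that both the true and the reported path have followed the line up to a time $t<T_1$. For a plan, let $\delta\le T_1-t$ be maximal such that its report stays on the line until $t+\delta$. The plan is of one of three types:

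- It *finishes* if $\delta=T_1-t$.
- It *pushes* if $\delta<T_1-t$ and the report then completes the push.
- It *quits* otherwise.

In each case we can lower the report, without changing the payments, to a path $\ell$ that is constant after the push, or after $t+\delta$ if there is no push.

*Step 1: an optimal plan exists.* Take a maximizing sequence of plans of one type, with such lowered reports. By (F2), we may assume that $\delta$ and the true paths converge. The limiting true path lies above the limiting report, and its cost is at most the lower limit of the costs. Discounted payments converge, unless quitting plans converge to a finishing plan, in which case the limit earns more. If pushing plans have $\delta\to T_1-t$, the limit finishes and earns the limiting payments. So the limit is optimal.

*Step 2: the optimal value is bounded away from zero.* Following the line for a time $\delta$ and then pushing, with truthful reports, has value

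$$U(\delta)=(\omega-w)\int_0^\delta\gamma+\int\gamma(\delta+s)\,d\pi(s)-w\int_0^\tau\gamma(\delta+r)\gamma(r)^{-1-p}\,dr .$$

By (6), $U(0)=0$ and $U'(0)>0$. Choose $\delta_1>0$ with $U>0$ on $(0,\delta_1]$.

If $T_1-t>\delta_1$, the optimal value is at least $U(\delta_1)$. Otherwise, finishing is worth $U(T_1-t)$ plus the perceived cost of the waived push, hence at least $w\tau\gamma(\delta_1+\tau)$. So the optimal value has a positive lower bound independent of $t$.

*Step 3: the report stays on the line for a while.* A quitting plan has value at most $\omega\delta$. A pushing plan must gain at least $vG(\tau)$ within time $\delta+\tau$. By (F1) and (6), its value is at most

$$\omega\delta+wG(\tau)\Bigl[1-\bigl(G(\tau)/G(\tau+\delta)\bigr)^{\alpha-1}\Bigr].$$

Both bounds tend to $0$ with $\delta$. By Step 2, there is $\delta_0>0$, independent of $t$, such that every optimal plan either finishes or has $\delta\ge\delta_0$.

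*Step 4: the agent does not yet work ahead.* Since $\gamma$ is strictly decreasing, we can choose $h_0\in(0,\delta_0]$ with

$$\gamma(h_0)\ge\max_{0\le r\le\tau}\gamma(\delta_0+r)/\gamma(r).$$

Take an optimal plan with true path $y$ and lowered report $\ell$, both written as functions of the delay $s$. Then $y$ minimizes the perceived effort cost among the continuations that lie above $\ell$.

Fix $0<s_1\le\min(h_0,\delta)$, and put $\psi(s)=\gamma(s)\ell'(s)^{\alpha-1}$. This function equals $\gamma(s)v^{\alpha-1}$ on $[0,\delta]$. During a push it equals $v^{\alpha-1}\gamma(\delta+r)/\gamma(r)$ at $s=\delta+r$, where $\delta\ge\delta_0$. Afterwards it is $0$. So $\psi\ge\gamma(s_1)v^{\alpha-1}$ before $s_1$, and $\psi\le\gamma(s_1)v^{\alpha-1}$ after $s_1$.

Suppose that $y(s_1)>\ell(s_1)$. Let $m(s)$ be the minimum of $y-\ell$ over the interval between $s$ and $s_1$. The function $m$ is absolutely continuous, non-decreasing before $s_1$, and non-increasing after it. It satisfies $0\le m\le y-\ell$ and $m(0)=0<m(s_1)$. Almost everywhere, $m'=y'-\ell'$ on the set $\{m=y-\ell\}$, and $m'=0$ off this set.

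Hence $\tilde y=y-m$ is a continuation above $\ell$ whose speed is almost everywhere $\ell'$ or $y'$. Strict convexity and the sign pattern of $m'$ give

$$\int\gamma\bigl[(y')^\alpha-(\tilde y')^\alpha\bigr]>\alpha\int\psi\,m'\ge\alpha\gamma(s_1)v^{\alpha-1}\int m'\ge0 .$$

This contradicts the optimality of $y$.

Thus, in every optimal plan, both paths follow the line until $\min(t+h_0,T_1)$. For $h\le h_0$, every run follows the line until $T_1$. After that the payments are fixed and resting is optimal. This proves the first claim.

*Step 5: the monotone scheme.* Let $\omega=0$. On a path $x$, pay $\pi$ shifted by the least $u\in[0,T_1]$ such that $x\ge\ell_u$, and pay nothing if there is no such $u$. A least $u$ exists because the qualifying $u<T_1$ form a relatively closed subset of $[0,T_1)$. Whether $u$ is the least one is known by time $u+\tau$, so payments depend only on the past. The scheme is monotone.

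After a history on the line up to $t\le T_1$, no $u<t$ qualifies. Each continuation then earns exactly what its best report earns in the previous scheme. The optimal true paths are therefore the same. ∎

### B.6 Proof of Theorem 3

*The bound (3).* Consider any scheme with concealable progress, or a monotone scheme with observable progress. Let $y$ be the true path planned at $t_n$, and put $\phi(s)=\gamma(s)y'(t_n+s)^{\alpha-1}$. We claim that

$$\operatorname*{ess\,sup}_{s>h}\phi(s)\le\operatorname*{ess\,inf}_{s<h}\phi(s). \tag{7}$$

If not, there are numbers $0<a_1<a_2<a_3$ and sets $I_1\subset(0,h)$, $I_2\subset(h,T-t_n)$ of positive measure, with $\phi\le a_1$ on $I_1$ and $a_2\le\phi\le a_3$ on $I_2$. Raise the speed by $\varepsilon/|I_1|$ on $I_1$, and lower it by $\varepsilon/|I_2|$ on $I_2$. The perceived effort cost has derivative at most $\alpha(a_1-a_2)<0$ at $\varepsilon=0$.

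The new path lies above the old one. Under concealment, the old report is still feasible. Under a monotone scheme, cumulative future payments do not fall at any time, so their discounted value does not fall. In both cases the plan is improved, which proves (7).

The right-hand side of (7) is at most $(C_n/h)^{1-1/\alpha}$. Hence $\gamma f_n\le\gamma^{-p}C_n/h$ for almost every $s>h$. Since $\lambda V_n\ge0$,

$$g_n=\int(\rho-\lambda)\gamma f_n\,ds+\int(\lambda-\rho)\gamma\,d\pi_n-\lambda V_n\le\rho_0C_n+A(\lambda)\frac{C_n}{h}+K(\lambda)R .$$

Substituting this into (1) and summing gives

$$\bigl(1-A(\lambda)-\rho_0h\bigr)\int_0^T(x')^\alpha\le R\bigl(1+TK(\lambda)\bigr)+\varepsilon_N .$$

Now (F1) and $N\to\infty$ give (3).

*Statements (a) and (c).* Let $\Lambda\le1$. For $\tau>0$, put

$$\Lambda_\tau=A(\rho(\tau))=\int_0^\tau(\rho(s)-\rho(\tau))\gamma(s)^{-p}\,ds .$$

By monotone convergence, $\Lambda_\tau\uparrow\Lambda$. For $\varepsilon>0$ and $T>\tau$, apply Lemma 1 with $D=\tau$,

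$$w=\frac{R}{(1-\Lambda_\tau+\varepsilon)T+G(\tau)/\gamma(\tau)},\qquad\omega=(1-\Lambda_\tau+\varepsilon)w, \tag{8}$$

and $\pi$ an atom of mass $wG(\tau)/\gamma(\tau)$ at $\tau$. The three conditions in (6) hold, so $X_{\rm con}(T)\ge w^{1/\alpha}(T-\tau)$. Hence

$$\liminf_{T\to\infty}X_{\rm con}(T)/X_0(T)\ge(1-\Lambda_\tau+\varepsilon)^{-1/\alpha}.$$

Let $\varepsilon\to0$ and $\tau\to\infty$. This gives the lower bound in (a) and the first claim in (c). The upper bound in (a) is (3) with $\lambda=\rho_\infty$.

Now let $\Lambda=1$. Suppose first that $\rho>\rho_\infty$ everywhere, and take $\lambda=\rho_\infty+\varepsilon$. Then $K(\lambda)\le\varepsilon$, while

$$\frac{1-A(\lambda)}{\varepsilon}=\int_0^\infty\min\Bigl(1,\frac{\rho-\rho_\infty}{\varepsilon}\Bigr)\gamma^{-p}\,ds\to\infty\qquad(\varepsilon\to0).$$

So $\kappa_{\rm con}=0$, and (3) gives $X_{\rm con}(T)=o(T)$.

Otherwise $\Lambda_\tau=1$ for some $\tau$. Taking $\varepsilon=1/T$ in (8) makes $w$ independent of $T$, which gives a linear lower bound. The bound (3) with $\lambda=\rho_0$ is $O(T)$.

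*Statement (b).* Let $\Lambda>1$. By monotone convergence, there is $\lambda_1\in(\rho_\infty,\rho_0)$ with $A(\lambda_1)>1$. Every $\lambda$ with $A(\lambda)<1$ exceeds $\lambda_1$, so $\kappa_{\rm con}\ge K(\lambda_1)>0$. By (3), the upper limits of $X_{\rm con}(T)/T$ and $X_{\rm mon}(T)/T$ are at most $(\kappa_{\rm con}R)^{1/\alpha}$.

For the converse, fix $0<w<\kappa_{\rm con}R$, and let

$$K_D(\lambda)=\max_{0\le d\le D}\gamma(d)(\lambda-\rho(d))_+ .$$

These functions are $1$-Lipschitz and increase to $K$, so they converge uniformly. We can thus choose $D$ with $RK_D>wK/\kappa_{\rm con}$ on $[\lambda_1,\rho_0]$. We have $K\ge\kappa_{\rm con}(1-A)$ on that interval, and $A>1$ below it. Therefore

$$wA(\lambda)+RK_D(\lambda)>w\qquad\text{for all }\lambda\in[\rho_\infty,\rho_0]. \tag{9}$$

For a finitely supported measure $\pi$ on $[0,D]$ with $|\pi|\le R$, define $\tau$ by $wG(\tau)=\int\gamma\,d\pi$, and put

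$$g(\pi)=w\int_0^\tau\rho\gamma^{-p}\,ds-\int\rho\gamma\,d\pi .$$

This is a continuous function of the pair $(\int\gamma\,d\pi,\int\rho\gamma\,d\pi)$. The pair ranges over the convex hull of a compact subset of the plane, which is compact. So $g$ has a maximizer $\pi$. Let $\lambda=\rho(\tau)$ for this maximizer.

The first term of $g$, as a function of $\int\gamma\,d\pi$, has derivative $\rho(\tau)$. By the first-order condition on a convex set, $\pi$ also maximizes the linear functional $\pi'\mapsto\int(\lambda-\rho)\gamma\,d\pi'$. The maximum is $RK_D(\lambda)$, and every atom $d$ of $\pi$ satisfies $\gamma(d)(\lambda-\rho(d))=K_D(\lambda)$. By (9),

$$g(\pi)=w\int_0^\tau(\rho-\lambda)\gamma^{-p}\,ds+\int(\lambda-\rho)\gamma\,d\pi=wA(\lambda)+RK_D(\lambda)>w .$$

In particular, $\tau>0$. It remains to ensure that no payment precedes the end of the push.

- If $K_D(\lambda)>0$, every atom has $\rho(d)<\rho(\tau)$, so $d>\tau$.
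- If $K_D(\lambda)=0$, then $A(\lambda)>1$, so $\lambda<\rho_0$. Let $\tau'\in(0,\tau]$ be the smallest solution of $\rho=\lambda$. Every atom has $\rho(d)=\lambda$, so $d\ge\tau'$. Multiply $\pi$ by $G(\tau')/G(\tau)$ and replace $\tau$ by $\tau'$. The value $g(\pi)=wA(\lambda)$ is unchanged.

In both cases (6) holds with $\omega=0$. By Lemma 1, $X_{\rm con}(T)$ and $X_{\rm mon}(T)$ are at least $w^{1/\alpha}(T-D)$ for all $T>D$. Letting $T\to\infty$ and then $w\uparrow\kappa_{\rm con}R$ proves the asymptotic formula.

Finally, suppose that $\gamma(\infty)=0$. Choose $D$ with $\gamma(D)\rho_0<K(\lambda_1)$. Then $K_D=K$ on $[\lambda_1,\rho_0]$, so this $D$ works for every $w<\kappa_{\rm con}R$. The lower bound becomes $(\kappa_{\rm con}R)^{1/\alpha}(T-D)$.

The function $A$ is finite and continuous on $[\lambda_1,\rho_0]$, and $K/(1-A)\to\infty$ as $A\uparrow1$. So the infimum defining $\kappa_{\rm con}$ is attained at some $\lambda^*$. There, (3) gives the upper bound

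$$(\kappa_{\rm con}R)^{1/\alpha}\Bigl(T+\frac1{\alpha K(\lambda^*)}\Bigr).\qquad∎$$

### B.7 Proof of Corollary 2

We have $(\gamma^{-p})'=p\rho\gamma^{-p}$, which gives the formula for $\Lambda$, with $\Lambda=\infty$ when $\gamma(\infty)=0$. Thus $\Lambda>1$ is equivalent to $\gamma(\infty)<(1-1/\alpha)^{\alpha-1}$. Since $\rho>0=\rho_\infty$ everywhere, Theorem 3 gives linear growth exactly in this case. ∎

### B.8 Proof of Corollary 3

Here $\rho=k\gamma$ and $\gamma(\infty)=0$, so $\Lambda=\infty$. For $0<\lambda\le k$, the function $\gamma(\lambda-k\gamma)$ is largest at $\gamma=\lambda/(2k)$. Hence $K(\lambda)=\lambda^2/(4k)$, and $\kappa(\tau)=k/4$ for $\tau\ge1/k$. Theorem 2 now gives the formula for $X_{\rm obs}$.

Let $\alpha=2$ and $l=\lambda/k$. Integration gives $A(\lambda)=(1-l)^2/(2l)$, which is less than $1$ exactly when $l>2-\sqrt3$. Therefore

$$\kappa_{\rm con}=k\min_{2-\sqrt3<l\le1}\frac{l^3}{2(4l-1-l^2)} .$$

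The derivative has the sign of $8l-3-l^2$, so the minimum is at $l=4-\sqrt{13}$. Its value is $(13\sqrt{13}-46)/12$. ∎
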